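# Proximity Theorems for Sampling in a Constrained Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sampling a separable logconcave density subject to $Ax=b$ has the same worst-case condition number as the constraints themselves. For any two right-hand sides, the two distributions can be coupled so that the samples always differ by a convex combination of basic solutions of $Az=b'-b$. If $A\in\mathbb Z^{m\times n}$ has rank $m$ and its $m\times m$ minors are bounded by $\Delta$, then a random real solution and a random integer solution can be coupled within $\ell_\infty$-distance $(n-m)\Delta$. Both bounds are sharp, and neither depends on the density or on the bounds on the variables. They extend the proximity theorems of Hoffman and of Cook, Gerards, Schrijver and Tardos to sampling. The first also extends Efron's monotonicity theorem to arbitrary linear systems.

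Both couplings come from one algorithm, which repeatedly intersects a box with a reflection of itself and converges at a rate independent of the dimension. We use it to bound the error of the preprocessing in constrained Riemannian Hamiltonian Monte Carlo, and to prove a Poincaré inequality along the circuits of $A$.

## 1 Introduction

**Constraints are Inexact.** Kook, Lee, Shen and Vempala [15] introduced constrained Riemannian Hamiltonian Monte Carlo (CRHMC) to sample polytopes $\{Ax=b,\ l\le x\le u\}$ with a mixing rate independent of condition numbers. Their analysis, like later work on barrier-based samplers [3, 10, 16], takes the polytope as given. In their main application, metabolic networks, the bounds are only estimates. Their implementation also alters the polytope before sampling, by fixing variables that are confined to very short intervals [15, Appendix A]. The sampling problem therefore has a condition number of its own, which measures how far the target distribution moves when the data change.

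**Optimization is Stable.** For optimization this sensitivity is well understood. When $b$ changes, the feasible set and the optimal solutions of a linear program move by at most a multiple of the change, and the multiple depends only on $A$ [4, 12]. Integer and real optima are within distance $n\Delta$, where $\Delta$ bounds the subdeterminants. This holds for linear objectives [4] and for separable convex ones [11]. See [7] for a survey.

**Problem Description.** We consider densities of the form
$$e^{-f(x)}\ \text{ subject to } Ax=b,\qquad f(x)=\sum_{i=1}^n f_i(x_i),$$
where each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. This covers uniform and exponential distributions on polytopes. After adding variables, it also covers generalized linear models.

To treat real and integer solutions together, let $\Gamma$ be a linear subspace or a discrete subgroup of $\mathbb R^n$, and let $L$ be a translate of $\Gamma$. Let $\pi_L$ be the distribution with density proportional to $e^{-f}$ with respect to

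- Lebesgue measure on the affine hull of $L\cap\{f<\infty\}$, if $\Gamma$ is a subspace;
- counting measure on $L$, if $\Gamma$ is discrete.

Whenever we use such a distribution, we assume that its normalizing constant is positive and finite. The feasible set may be lower-dimensional, or a single point. We write $\pi_b$ when $L=\{x\in\mathbb R^n:Ax=b\}$, and $\pi_b^{\mathbb Z}$ when $L=\{x\in\mathbb Z^n:Ax=b\}$.

A *box* is a product of closed intervals, possibly unbounded or degenerate. A solution of $Az=\delta$ is *basic* if the columns of $A$ in its support are linearly independent. When $A$ has full row rank, the basic solutions are the vectors $A_B^{-1}\delta$, padded with zeros, for bases $B$.

**The Challenges of Stable Sampling.** Nearby polytopes can carry very different distributions. Consider the triangle
$$\varepsilon x_1=x_2+x_3,\qquad 0\le x_1\le1,\qquad x_2,x_3\ge0. \tag{1}$$
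It lies within $\ell_\infty$-distance $\varepsilon$ of its edge $\{x_2=0\}$. Yet for every $\varepsilon>0$, the mean of $x_1$ is $2/3$ on the triangle and $1/2$ on the edge. Bounds on the distance between feasible sets therefore do not suffice.

The positive results we know of rely on special structure.

- For quadratic $f$, changing $b$ translates $\pi_b$ by a weighted least-squares solution. Such a solution lies in the convex hull of the basic solutions, by a formula going back to Jacobi [1].
- For the single equation $\sum_i x_i=b$, Efron [6] proved that $\pi_b$ is stochastically increasing in $b$. Saumard and Wellner [20] extended this to certain dependent pairs, still with one equation.
- For convex potentials of differences $\theta_u-\theta_v$ on a graph, there are monotone couplings [21].
- Rounding relates the uniform real and integer distributions when the polytope is wide in every direction [5, 14].

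These arguments use an explicit formula, a partial order, or a lower bound on the width. A general ill-conditioned polytope offers none of them.

**Question.** *Do the proximity theorems of optimization hold for sampling, with constants that depend only on $A$?*

**Our Solution: Reflect and Shrink.** We answer this affirmatively, with optimal constants. Write $y\sqsubseteq z$ if each $y_i$ lies between $0$ and $z_i$, endpoints included. Call $z$ *$\Gamma$-minimal* if the only $y\in\Gamma$ with $y\sqsubseteq z$ is $y=0$. When $\Gamma$ is the space of circulations of a network, this says that the flow $z$ is acyclic.

**Theorem 1 (Minimal coupling).** *For any two translates $L,L'$ of $\Gamma$, there is a coupling of $X\sim\pi_L$ and $X'\sim\pi_{L'}$ such that $X'-X$ is almost surely $\Gamma$-minimal.*

Minimality is the property from which the classical proximity bounds are derived, so those bounds carry over.

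**Theorem 2 (Changing the right-hand side).** *For any matrix $A$, there is a coupling of $X\sim\pi_b$ and $X'\sim\pi_{b'}$ such that almost surely*
$$X'-X\in\operatorname{conv}\{\text{basic solutions of } Az=b'-b\}.$$
*Hence in any norm, $\|X'-X\|$ is at most the largest norm of a basic solution. For every $A$ and every value of $b'-b$ in its range, there is an instance in which no coupling does better.*

For $A=(1,\dots,1)$ and $b'>b$, this gives $X'\ge X$, which is Efron's theorem.

**Theorem 3 (Real and integer samples).** *Let $A\in\mathbb Z^{m\times n}$ have rank $m$, with all $m\times m$ minors at most $\Delta$ in absolute value. There is a coupling of $X\sim\pi_b$ and $X'\sim\pi_b^{\mathbb Z}$ such that almost surely*
$$\|X'-X\|_\infty\le(n-m)\Delta .$$
*No smaller function of $n-m$ and $\Delta$ has this property.*

In particular, if a polytope $\{Ax=b,\ l\le x\le u\}$ contains any integer point, then the average of its integer points is within $(n-m)\Delta$ of its centroid. To our knowledge, no bound depending only on $A$ was known in either theorem for general systems.

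Section 2 gives the algorithm behind Theorem 1, and Section 3 gives further applications. All proofs are in the Appendix.

## 2 Algorithm: Reflect and Shrink

The algorithm takes a sample from $\pi_L$ and converts it into a sample from $\pi_{L'}$.

Several of its ingredients are familiar. Conditioning two independent configurations on their sum is a standard device for correlation inequalities and canonical paths (see, e.g., [18]). The random levels in the first step come from slice sampling [19]. The intersection of a convex body with its reflection in a point is a Macbeath region [17]. The resulting martingale of measures is a localization scheme in the sense of [2]. What we add is that conditioning on the sum localizes *two different* distributions to the *same* box, and that the step can be iterated until the box determines both samples.

### 2.1 Basics of the Coupling

Let $X\sim\pi_L$ and $Y\sim\pi_{L'}$ be independent, and let $\omega_1,\dots,\omega_n$ be independent standard exponential variables. Set
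$$S=X+Y,\qquad h_i=f_i(X_i)+f_i(Y_i)+\omega_i,\qquad R=\prod_{i=1}^n\{t: f_i(t)+f_i(S_i-t)\le h_i\}. \tag{2}$$
Then $R$ is a box that contains $X$ and $Y$ and satisfies $R=S-R$. If $f$ is $0$ on a box $R_0$ and $+\infty$ outside it, then $R=R_0\cap(S-R_0)$ and the levels $h_i$ play no role.

For a polytope or a finite set $P$, let $\operatorname{Cov}(P)$ be the covariance matrix of the uniform distribution on $P$. Let $\Sigma,\Sigma'$ be the covariance matrices of $\pi_L,\pi_{L'}$. Bounds involving them assume that they are finite, which is automatic when $\Gamma$ is a subspace.

**Lemma 4 (One round).** *Almost surely, $P=R\cap L$ is bounded and $P'=R\cap L'$ equals $S-P$. Given $(S,h)$, the point $X$ is uniform on $P$ and the point $Y$ is uniform on $P'$. Moreover,*
$$\mathbb E\operatorname{Cov}(P)\preceq\tfrac14(\Sigma+\Sigma').$$

One round thus produces a smaller instance of the same problem. We keep $X$, resample $Y$, and repeat.

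> **Algorithm 1: Reflect and Shrink**
>
> **Input:** A point $X\sim\pi_L$ and the new constraint set $L'$.
>
> *// Step 1: reduce to a box*
>
> Sample $Y_0\sim\pi_{L'}$. Let $R_1$ be the box (2) built from $X$ and $Y_0$.
>
> *// Step 2: reflect and shrink*
>
> **for** $j=1,2,\dots,k$: sample $Y_j$ uniformly from $R_j\cap L'$, and set $R_{j+1}=R_j\cap(X+Y_j-R_j)$.
>
> **Output:** $Y_k$.

Every draw uses fresh randomness. The algorithm uses only $f$, $X$ and $L'$, so it also applies when $L$ is random.

### 2.2 Correctness and Efficiency

**Theorem 5.** *Every $Y_k$ has distribution exactly $\pi_{L'}$. The sequence $Y_k$ converges almost surely to a point $X'\sim\pi_{L'}$ such that $X'-X$ is $\Gamma$-minimal. For $k\ge1$,*
$$\mathbb E\,(Y_k-X')(Y_k-X')^{\top}\preceq 2^{1-k}(\Sigma+\Sigma').$$

This implies Theorem 1. It also shows that $O(\log(1/\varepsilon))$ calls to an exact sampler give relative mean-square error $\varepsilon$ in every direction, in any dimension. Between calls in Step 2 only the bounds on the variables change, so the sparsity of $A$ is preserved. The boxes can become very skewed, which makes CRHMC a natural subroutine in the real case. We count calls only, and do not bound the cost of one call.

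*Remark.* Separability is needed. If $A=(1,0)$ and $f=x_1^2+(x_2-tx_1)^2$, a unit change in $b$ moves the mean of $x_2$ by $t$, which can be arbitrarily large.

## 3 Applications

Let $A$ have full row rank $m\ge1$. With $\|\cdot\|_{\max}$ denoting the largest absolute entry, put
$$H_A=\max_B\|A_B^{-1}\|_{\max},\qquad \kappa_A=\max_B\|A_B^{-1}A\|_{\max}.$$
The number $\kappa_A\ge1$ is the circuit imbalance of $A$ [7, Proposition 3.1]. Both numbers equal $1$ for totally unimodular matrices, and so for flow polytopes and the Birkhoff polytope.

### 3.1 Inexact Bounds

**Corollary 6.** *Let $\pi$ and $\pi'$ have densities proportional to $e^{-f}$ on $\{Ax=b,\ l\le x\le u\}$ and $\{Ax=b',\ l'\le x\le u'\}$, where the same bounds are infinite in both. They can be coupled so that almost surely*
$$\|X'-X\|_\infty\le H_A\|b'-b\|_1+\kappa_A\big(\|l'-l\|_1+\|u'-u\|_1\big),$$
*where infinite bounds contribute zero.*

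For example, changing one capacity of a network by $\varepsilon$ changes a uniformly random flow by at most $\varepsilon$ on every edge simultaneously.

### 3.2 Preprocessing

**Corollary 7.** *Let $J\subseteq[n]$, and let $\pi'$ be the distribution obtained by adding the constraints $x_J=\xi$ to $Ax=b$. There is a coupling of $X\sim\pi_b$ and $X'\sim\pi'$ such that almost surely*
$$\|X'-X\|_\infty\le\kappa_A\|X_J-\xi\|_1 .$$
*For every $A$ with $n>m$, the constant $\kappa_A$ is optimal.*

Suppose the preprocessing of [15] fixes, at feasible values, variables whose ranges over the polytope have total length $w$. Then the samples move by at most $\kappa_Aw$. This holds even when variables are fixed at their bounds, so that the polytope is replaced by a face. In example (1) with $\varepsilon\le1$, we have $w=\varepsilon$ and $\kappa_A=1/\varepsilon$. So the tolerance should be chosen small relative to $1/\kappa_A$.

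### 3.3 Generalized Linear Models

Let $D\in\mathbb R^{n\times d}$ have rank $d$ and rows $a_i^\top$. Suppose each $e^{-f_i}$ is positive and integrable. Let $\mu_y$ be the distribution on $\mathbb R^d$ with density proportional to $\exp(-\sum_i f_i(a_i^\top\theta-y_i))$.

**Corollary 8.** *There is a coupling of $\theta\sim\mu_y$ and $\theta'\sim\mu_{y'}$ such that almost surely*
$$\theta'-\theta\in\operatorname{conv}\{D_I^{-1}(y'-y)_I\},$$
*where $I$ ranges over the sets of $d$ linearly independent rows. If every $f_i$ is even, the mean of $\mu_y$ lies in the convex hull of the exact fits $D_I^{-1}y_I$.*

For Gaussian noise, the last statement is the least-squares fact from [1]. The corollary extends it to all noise distributions of the above form with even $f_i$.

### 3.4 Variance along Circuits

A *circuit* is a unit vector in $\ker A$ whose support is minimal under inclusion. The set $\mathcal Z$ of circuits is finite. Applying Lemma 4 with $L=L'$ leads to the following result.

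**Theorem 9.** *There are finite measures $\nu_z$ on $\mathbb R^n$, one for each $z\in\mathcal Z$, such that every $C^1$ function $\varphi$ with bounded gradient satisfies*
$$\operatorname{Var}_{\pi_b}\varphi\le\sum_{z\in\mathcal Z}\int(z^\top\nabla\varphi)^2\,d\nu_z,$$
*with equality for all linear $\varphi$. In particular, $\operatorname{Cov}(\pi_b)$ is a nonnegative combination of the matrices $zz^\top$, $z\in\mathcal Z$.*

Weighted Poincaré inequalities that are tight for linear functions are known for general logconcave measures, through Stein kernels [8]. Theorem 9 shows that circuit directions suffice in our setting. A circuit has at most $m+1$ nonzero entries, so Cauchy–Schwarz gives
$$\operatorname{Cov}(\pi_b)\preceq(m+1)\operatorname{Diag}(\operatorname{Cov}(\pi_b)).$$

The theorem also relates the target to the geometry used by CRHMC. For a positive diagonal matrix $g$, the inverse mass matrix in [15, Lemma 2] is
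$$W_g=g^{-1}-g^{-1}A^\top(Ag^{-1}A^\top)^{-1}Ag^{-1}.$$
Take $g_{ii}=1$ on the support of a circuit $z$ and $g_{ii}=t$ elsewhere. As $t\to\infty$, $W_g$ tends to the orthogonal projection onto the kernel vectors supported there, which is $zz^\top$. Hence $\operatorname{Cov}(\pi_b)$ lies in the closed convex cone generated by the matrices $W_g$.

## Appendix A: Deferred Details of Section 2

Write $\sigma(P)=\operatorname{Tr}\operatorname{Cov}(P)$. A $d$-dimensional convex body with mean zero and identity covariance lies in the ball of radius $\sqrt{d(d+2)}$ [13, Theorem 4.1]. Hence every polytope $P\subset\mathbb R^n$, of any dimension, satisfies
$$\operatorname{diam}(P)^2\le4(n+1)^2\sigma(P). \tag{3}$$

### A.1 Proof of Lemma 4

Since $X-L=\Gamma$, we have $S-L=Y+\Gamma=L'$. Together with $R=S-R$, this gives $P'=S-P$.

If $\Gamma$ is a subspace, let $V,V'$ be the affine hulls used to define $\pi_L,\pi_{L'}$. If $\Gamma$ is discrete, let $V=L$ and $V'=L'$. On $V\times V'\times\mathbb R^n$, the triple $(X,Y,h)$ has density proportional to
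$$e^{-\sum_i h_i}\prod_i\mathbf 1\{f_i(x_i)+f_i(y_i)\le h_i\},$$
because the factor $e^{-f(x)-f(y)}$ cancels against the densities of the $\omega_i$.

The fiber of the affine map $(x,y)\mapsto x+y$ over $s$ is parametrized by $x\in V\cap(s-V')$. By Fubini's theorem, given $(S,h)$, the point $X$ is uniform on $R\cap V\cap(S-V')$. This set almost surely has positive and finite measure in $V\cap(S-V')$.

This set equals $P$. It is clearly contained in $P$. Conversely, if $x\in R\cap L$, then $f(x)$ and $f(S-x)$ are finite and $S-x\in L'$, so $x\in V$ and $S-x\in V'$. Thus $P$ is either a finite set or a convex set of positive finite volume in its affine hull. In both cases it is bounded. Also, $Y=S-X$ is uniform on $S-P=P'$.

Finally, $X=\frac12S+\frac12(X-Y)$. By the law of total covariance and independence,
$$\mathbb E\operatorname{Cov}(P)=\mathbb E\operatorname{Cov}\Big(\tfrac{X-Y}2\,\Big|\,S,h\Big)\preceq\operatorname{Cov}\Big(\tfrac{X-Y}2\Big)=\tfrac14(\Sigma+\Sigma').\qquad\blacksquare$$

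### A.2 Proof of Theorem 5

Let $S_j=X+Y_j$ for $j\ge0$. For $j\ge1$, let $P_j=R_j\cap L$ and $P_j'=R_j\cap L'$. Let $\mathcal F_j$ be generated by the levels $h$ of Step 1 and by $S_0,\dots,S_{j-1}$. The box $R_j$ is $\mathcal F_j$-measurable.

**Invariant.** *For $j\ge1$, the sets $P_j$ and $P_j'=S_{j-1}-P_j$ are bounded. Given $\mathcal F_j$, the point $X$ is uniform on $P_j$ and $Y_{j-1}$ is uniform on $P_j'$.*

For $j=1$ this is Lemma 4. Suppose it holds for $j$. Since $Y_j$ is a fresh draw, $X$ and $Y_j$ are independent given $\mathcal F_j$, and are uniform on $P_j$ and $P_j'$. Apply Lemma 4 conditionally on $\mathcal F_j$, with $f$ equal to $0$ on $R_j$ and $+\infty$ outside. The resulting box is $R_{j+1}$, which proves the invariant for $j+1$. Since $\operatorname{Cov}(P_j')=\operatorname{Cov}(P_j)$, the lemma also gives
$$\mathbb E[\operatorname{Cov}(P_{j+1})\,|\,\mathcal F_j]\preceq\tfrac12\operatorname{Cov}(P_j). \tag{4}$$

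**Convergence.** By (4), $\mathbb E[\sum_j\sigma(P_j)\,|\,\mathcal F_1]\le2\sigma(P_1)<\infty$. So $\sigma(P_j)\to0$ almost surely.

It follows that $\operatorname{diam}P_j=\operatorname{diam}P'_j\to0$. For a subspace this is (3). In the discrete case the nested finite sets $P_j$ are eventually constant, so they are eventually a single point.

Both sequences consist of nested nonempty compact sets, and $X\in P_j$ for all $j$. Therefore
$$\bigcap_jP_j=\{X\},\qquad\bigcap_jP_j'=\{X'\}$$
for some point $X'$, and $Y_j\to X'$.

**Distribution.** Given $\mathcal F_j$, both $Y_{j-1}$ and $Y_j$ are uniform on $P_j'$. Hence all the $Y_j$ have the distribution of $Y_0$, which is $\pi_{L'}$, and so does their limit $X'$. In the same way, given $\mathcal F_k$, every $Y_j$ with $j\ge k$ is uniform on $P_k'$, and so is $X'$.

**Minimality.** Let $y\in\Gamma$ with $y\sqsubseteq X'-X$. Each box $R_j$ contains $X$ and $X'$, so it contains $X+y$. Also $X+y\in L$. Thus $X+y\in\bigcap_jP_j=\{X\}$, and $y=0$.

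**Rate.** Lemma 4 and (4) give $\mathbb E\operatorname{Cov}(P_k)\preceq2^{-k-1}(\Sigma+\Sigma')$. Given $\mathcal F_k$, both $Y_k$ and $X'$ are uniform on $P_k'$. So for every vector $a$,
$$\mathbb E\big(a^\top(Y_k-X')\big)^2\le4\,\mathbb E\,a^\top\operatorname{Cov}(P_k)\,a\le2^{1-k}a^\top(\Sigma+\Sigma')a.\qquad\blacksquare$$

## Appendix B: Proximity Bounds via Minimality

The steps from minimality to norm bounds are the classical ones [4, 7]. We include them for completeness.

### B.1 Proof of Theorem 2

Apply Theorem 1 with $\Gamma=\ker A$, and let $z=X'-X$. Let $O$ be the cone of vectors $w$ such that $w_iz_i\ge0$ for all $i$, and $w_i=0$ whenever $z_i=0$. Every $w\in O$ has a positive multiple that is $\sqsubseteq z$. So minimality gives $O\cap\ker A=\{0\}$.

The polyhedron $\{w\in O:Aw=b'-b\}$ is therefore bounded, and $z$ is a convex combination of its vertices. Each vertex is a basic solution, since otherwise it could be moved in both directions along a kernel vector supported within its support.

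For sharpness, let $z$ be a basic solution of $Az=\delta$ with largest norm. Let $f$ be $0$ on the box $\{x:x\sqsubseteq z\}$ and $+\infty$ outside it. Then $\pi_0$ and $\pi_\delta$ are the point masses at $0$ and $z$. $\blacksquare$

### B.2 Proof of Theorem 3

Let $\Lambda=\ker A\cap\mathbb Z^n$. Let $V$ be the affine hull used to define $\pi_b$, and let $\Lambda_0=\Lambda\cap(V-V)$. Tile $V$ by the $\Lambda_0$-translates of a measurable fundamental domain. This shows that, given its class modulo $\Lambda_0$, a point $X\sim\pi_b$ has distribution proportional to $e^{-f}$ on $X+\Lambda_0$, with an almost surely finite normalizing sum.

The other points of $X+\Lambda$ satisfy $Ax=b$ but lie outside $V$, so $f=+\infty$ there. Thus the conditional distribution of $X$ is $\pi_{X+\Lambda}$.

Run Algorithm 1 on $X$ with $L'=\{x\in\mathbb Z^n:Ax=b\}$, which is a translate of $\Lambda$. Theorem 5, applied conditionally, gives $X'\sim\pi_b^{\mathbb Z}$ such that $z=X'-X$ is $\Lambda$-minimal. Also $Az=0$.

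Every vector in $\ker A$ is a nonnegative combination of circuits whose nonzero entries have the same signs as its own [7, Lemma 2.1]. By Carathéodory's theorem, $n-m$ terms suffice. By Cramer's rule, each circuit has a positive multiple whose nonzero entries are $m\times m$ minors of $A$, up to sign. So we can write $z=\sum_j\lambda_jc^j$ with at most $n-m$ terms, where
$$\lambda_j\ge0,\qquad c^j\in\Lambda\setminus\{0\},\qquad\|c^j\|_\infty\le\Delta,\qquad\lambda_jc^j\sqsubseteq z.$$
If some $\lambda_j\ge1$, then $c^j\sqsubseteq z$, contradicting minimality. Hence $\|z\|_\infty\le(n-m)\Delta$.

For sharpness, take the uniform distribution on
$$x_n=\Delta(x_1+\dots+x_{n-1}),\qquad0\le x_i\le1-\varepsilon\quad(i<n).$$
The only integer point is $0$, while the essential supremum of $X_n$ is $(1-\varepsilon)(n-1)\Delta$. $\blacksquare$

### B.3 Deferred Details of Sections 3.1–3.3

**Lemma 10.** *If the columns of $A$ indexed by $\operatorname{supp}(z)\setminus J$ are linearly independent, then*
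$$\|z\|_\infty\le H_A\|Az\|_1+\kappa_A\|z_J\|_1.$$

*Proof.* Extend these columns to a basis $B$. Then $z$ is supported on $B\cup J$, and
$$z_B=A_B^{-1}(Az)-A_B^{-1}A_{J\setminus B}\,z_{J\setminus B}.$$
This bounds the coordinates in $B$. The others are at most $\|z_J\|_1$ in absolute value. $\blacksquare$

*Proof of Corollary 6.* For the finite bounds, add slack variables $p_i,q_i\ge0$ and equations $x_i+p_i=u_i$ and $x_i-q_i=l_i$. The two problems now differ only in the right-hand side. By Theorem 2, it suffices to bound $\|z\|_\infty$ for a basic solution $(z,p,q)$ of the system for the difference.

Let $J$ be the set of $i$ for which $p_i$ or $q_i$ is present and equals zero. For $i\in J$, $z_i$ equals $u_i'-u_i$ or $l_i'-l_i$. Suppose $y\in\ker A$ is supported in $\operatorname{supp}(z)\setminus J$. Then $(y,-y,y)$, with absent slacks omitted, lies in the kernel of the enlarged matrix and is supported within the support of $(z,p,q)$. So $y=0$, and Lemma 10 applies. $\blacksquare$

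*Proof of Corollary 7.* By Fubini's theorem, for almost every value $\zeta$ of $X_J$, the conditional distribution of $X$ is $\pi_L$ with $L=\{Ax=b,\ x_J=\zeta\}$. Run Algorithm 1 with $L'=\{Ax=b,\ x_J=\xi\}$. As in B.1, $X'-X$ is a convex combination of basic solutions of
$$Az=0,\qquad z_J=\xi-\zeta.$$
Outside $J$, the columns of this system are those of $A$ padded with zeros. So Lemma 10 applies to each basic solution and gives the bound.

For optimality, we use that $\kappa_A$ is the largest ratio $|z_j/z_i|$ of nonzero entries of a circuit $z$ [7, Proposition 3.1]. For a circuit attaining it, the polytope $\{x\sqsubseteq z:Ax=0\}$ is the segment from $0$ to $z$. Take the uniform distribution on it. Fixing $x_i=0$ forces $X'=0$, while $|X_j|=\kappa_A|X_i|$. $\blacksquare$

*Proof of Corollary 8.* Choose $A$ with $\ker A=\operatorname{Range}(D)$. Then $x=D\theta-y$ has distribution $\pi_{-Ay}$. The solutions of $Az=-A(y'-y)$ are in affine bijection with $\eta\in\mathbb R^d$, through $z=D\eta-(y'-y)$. Under this bijection $x'-x$ corresponds to $\theta'-\theta$.

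If $z$ is basic, then no nonzero vector of $\operatorname{Range}(D)$ is supported in $\operatorname{supp}(z)$. So the rows of $D$ outside $\operatorname{supp}(z)$ contain an independent set $I$ of size $d$. Since $z_I=0$, we get $\eta=D_I^{-1}(y'-y)_I$. The first claim now follows from Theorem 2. If the $f_i$ are even, then $\mu_0$ has mean zero, and the second claim follows by taking expectations. $\blacksquare$

## Appendix C: Variance along Circuits

We prove Theorem 9. We may assume $\ker A\neq\{0\}$. Let $\mathbb S$ be the unit sphere of $\ker A$, and let $\mathbb R\mathcal Z$ be the union of the lines spanned by circuits. A *slice* is a nonempty bounded set $R\cap\{Ax=\beta\}$, where $R$ is a box and $\beta$ is arbitrary. Test functions $\varphi$ are $C^1$ with bounded gradient.

### C.1 Certificates

A *certificate* for a distribution $\mu$ is a finite measure $\nu$ on $\mathbb R^n\times\mathbb S$ such that
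$$\operatorname{Var}_\mu\varphi\le\int(v^\top\nabla\varphi(x))^2\,d\nu(x,v)\ \text{ for all }\varphi,\qquad\int vv^\top d\nu=\operatorname{Cov}(\mu).$$
Its total mass is $\operatorname{Tr}\operatorname{Cov}(\mu)$. Its *defect* is
$$\operatorname{def}(\nu)=\int\operatorname{dist}(v,\mathbb R\mathcal Z)^2\,d\nu,$$
which is at most its total mass. Theorem 9 asks for a certificate for $\pi_b$ with zero defect. We use two constructions.

**Chords.** Let $X,Y$ be independent and uniform on a slice $P$, and let $t$ be independent and uniform on $[0,1]$. Let $\nu^0_P$ be the distribution of
$$\Big(X+t(Y-X),\ \frac{Y-X}{\|Y-X\|_2}\Big),$$
weighted by $\frac12\|Y-X\|_2^2$. This is a certificate for the uniform distribution on $P$, by the identity $\operatorname{Var}\varphi=\frac12\mathbb E(\varphi(X)-\varphi(Y))^2$ and Cauchy–Schwarz along the chord. Its defect is
$$\operatorname{def}(\nu_P^0)=\tfrac12\,\mathbb E\operatorname{dist}(Y-X,\mathbb R\mathcal Z)^2. \tag{5}$$

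**Doubling.** Apply Lemma 4 to two independent samples $X,Y\sim\pi_b$, and call the resulting random slice $Q$. It is symmetric about $S/2$. Given $(S,h)$, both $X$ and $Y$ are uniform on $Q$, and $X-Y=2(X-S/2)$. Therefore
$$\operatorname{Var}_{\pi_b}\varphi=\tfrac12\mathbb E(\varphi(X)-\varphi(Y))^2\le2\,\mathbb E\operatorname{Var}_Q\varphi,\qquad\operatorname{Cov}(\pi_b)=2\,\mathbb E\operatorname{Cov}(Q). \tag{6}$$
So if $\nu_Q$ is a certificate for $Q$, depending measurably on $Q$, then $2\,\mathbb E\nu_Q$ is a certificate for $\pi_b$. When we start from the uniform distribution on a slice $P$, the random slice is $Q=P\cap(X+Y-P)$.

### C.2 Needles along Edges

Call a slice $Q$ *$\varepsilon$-thin* if $\operatorname{def}(\nu^0_Q)\le\varepsilon\,\sigma(Q)$. Each doubling moves a fixed fraction of the variance to thin slices.

**Lemma 11.** *For every $\varepsilon>0$ there is $p\in(0,1)$, depending only on $A$ and $\varepsilon$, such that for every slice $P$, the random slice $Q=P\cap(X+Y-P)$ satisfies*
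$$2\,\mathbb E\big[\sigma(Q)\,\mathbf 1\{Q\text{ is }\varepsilon\text{-thin}\}\big]\ge p\,\sigma(P).$$

*Proof.* The claim is trivial for a point. Otherwise scale so that $P=R\cap\{Ax=\beta\}$ has diameter $1$. The polytope $P$ has at most $3^n$ faces, its diameter is attained at two vertices, and its graph is connected [9]. So it has an edge $F$ of length at least $3^{-n}$.

Let $o$ be the midpoint of $F$. Let $T$ be the set of $i$ for which $o_i$ is an endpoint of the $i$-th interval of $R$. The directions in which one can move both ways from $o$ within $P$ form the subspace $\{v\in\ker A:v_T=0\}$. This subspace is therefore the line spanned by the unit direction $z$ of $F$.

Every kernel vector supported within $\operatorname{supp}(z)$ vanishes on $T$, so $z$ is a circuit. Moreover, $\|v_T\|_\infty$ is a norm on $\ker A/\mathbb Rz$. There are finitely many possible sets $T$, so there is $C=C(A)$ such that
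$$\operatorname{dist}(v,\mathbb Rz)\le C\|v_T\|_\infty\qquad\text{for all }v\in\ker A. \tag{7}$$

Fix $\eta\in(0,\frac12]$. With probability at least $\eta^{2n}$, both $X$ and $Y$ lie in $(1-\eta)o+\eta P$. On this event, their midpoint is $w=(1-\eta)o+\eta q$ for some $q\in P$, and $Q$ has two properties.

*It is long.* The segment $(1-\eta)F+\eta q$ lies in $P$ and is symmetric about $w$, so it lies in $Q$. By (3),
$$\sigma(Q)\ge s:=\frac{9^{-n}}{16(n+1)^2}.$$

*It is narrow.* For $i\in T$, the coordinate $w_i$ is within $\eta$ of an endpoint of the $i$-th interval of $R$. If $x\in Q$, then both $x_i$ and $2w_i-x_i$ lie in that interval, so $|x_i-w_i|\le\eta$. By (5) and (7), $\operatorname{def}(\nu_Q^0)\le2C^2\eta^2$.

Choose $\eta$ with $2C^2\eta^2\le\varepsilon s$. Then $Q$ is $\varepsilon$-thin on this event. Since $\sigma(P)\le1$, we can take $p=2s\eta^{2n}$. $\blacksquare$

### C.3 Proof of Theorem 9

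Fix $\varepsilon>0$, and take $p$ from Lemma 11. For every slice $P$, define recursively
$$\nu_P^{k+1}=2\,\mathbb E\big[\nu^0_Q\,\mathbf 1\{Q\text{ is }\varepsilon\text{-thin}\}+\nu^k_Q\,\mathbf 1\{Q\text{ is not }\varepsilon\text{-thin}\}\big].$$
By (6), each $\nu_P^k$ is a certificate for $P$, supported on $P\times\mathbb S$. We claim that
$$\operatorname{def}(\nu_P^k)\le\big(\varepsilon+(1-p)^k\big)\,\sigma(P).$$
This is clear for $k=0$. If it holds for $k$ and all slices, then (6) and Lemma 11 give
$$\operatorname{def}(\nu_P^{k+1})\le2\varepsilon\,\mathbb E\sigma(Q)+2(1-p)^k\,\mathbb E\big[\sigma(Q)\mathbf 1\{Q\text{ is not }\varepsilon\text{-thin}\}\big]\le\big(\varepsilon+(1-p)^{k+1}\big)\sigma(P).$$

Now let $Q$ be the random slice obtained by doubling $\pi_b$. The measures $2\,\mathbb E\nu_Q^k$ are certificates for $\pi_b$. Taking $\varepsilon\to0$, with $k$ large enough for each $\varepsilon$, we obtain a sequence of certificates whose defects tend to zero.

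This sequence has constant total mass and is tight. Indeed, the mass of $\{\|x\|_2>r\}\times\mathbb S$ is at most
$$2\,\mathbb E\big[\sigma(Q)\,\mathbf 1\{\max_{x\in Q}\|x\|_2>r\}\big],$$
which does not depend on $k$ or $\varepsilon$ and tends to zero as $r\to\infty$ by dominated convergence.

Take a weakly convergent subsequence. The integrands defining certificates and defects are bounded and continuous, so the limit $\nu$ is a certificate with zero defect. It is therefore supported on $\mathbb R^n\times\mathcal Z$. The measures $\nu_z=\nu(\,\cdot\times\{z\})$ satisfy the theorem. $\blacksquare$
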